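\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\CalF}{\mathcal F}
\newcommand{\CalR}{\mathcal R}
\newcommand{\dom}{\trianglerighteq}

\title{Comparing Budget Allocations in Smooth Nested Simulation\\ for All Bounded Functionals at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The budget of a nested simulation is usually allocated to suit one estimator of one functional. We compare non-adaptive allocations for all estimators and all bounded functionals at once. The criterion is mean squared error, maximized over inner noise laws with a given variance bound. Let scenario $i$ receive $m_i\le m$ of the $O(\Gamma)$ inner samples, with every inner size in use occurring at least $\log^2\Gamma$ times. Suppose that a pilot fit has uniform error $\delta$, where $m\delta^2\log\Gamma\to0$. We prove that an allocation with larger binomial moments $\sum_i\binom{m_i}{j}$, $j\ge0$, can match the whole risk function of any estimator built on the other allocation. The price is an arbitrarily small relative increase in sample sizes and risk, plus a superpolynomially small term. The outer distribution may be unknown.

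For $s$-H\"older conditional expectations on $[0,1]^d$ with a known uniform outer distribution, we obtain necessary and sufficient conditions. With bounded inner sizes in fixed proportions, exactly the moments of orders $1$ to $\max\{1,\lfloor d/(2s)\rfloor\}$ decide the comparison. Taking $\Gamma^\mu$ inner samples per scenario, $0<\mu<1$, is never worse than taking one if and only if $\mu<2s/(2s+d)$. It is never better if and only if $\mu<(4s-d)/(4s+d)$. The dominating estimators are obtained from a minimax theorem and are not explicit.
\end{abstract}

\section{Introduction}

Many quantities in risk management and input uncertainty analysis have the form
\begin{equation}\label{eq:goal}
\theta=\mathcal T(f(X)),\qquad f(x)=\E[Y\mid X=x],
\end{equation}
where $\mathcal T$ is a functional of a distribution, such as an expected loss or the value-at-risk (VaR). Nested simulation draws outer scenarios of $X$ and then inner samples of $Y$ at those scenarios. Before any estimator is computed, one must decide how to spread a budget of $\Gamma$ inner samples over the scenarios.

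The usual answers are tied to an estimator. If $f$ is estimated by inner averages, the best inner size is $m\asymp\Gamma^{1/3}$ \cite{GJ}. If $f$ is fitted by regression, the common advice is to keep $m$ small and visit many scenarios \cite{BDM15}. Liu, Ding, Wang and Zou \cite{LDWZ} treat both methods as least squares estimators (LSEs) on a sieve. They bound the plug-in error in terms of the two sample sizes and the entropy of the sieve, and take $m=O(1)$ in their theoretical examples because replication does not improve those bounds. Such arguments do not tell us whether one allocation produces better data than another. A different estimator, or a different functional, might reverse the ranking.

We show that allocations can be ranked without computing the optimal error of any functional. If scenario $i$ receives $m_i\ge0$ inner samples, define the \emph{binomial moments}
\[
b_j=\sum_i\binom{m_i}{j},\qquad j=0,1,2,\dots
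\]
Thus $b_0$ is the number of scenarios and $b_1$ is the inner budget. Roughly, one allocation \emph{dominates} another if every estimator under the second, for every bounded target, can be matched under the first at all parameter values simultaneously. Risk means mean squared error (MSE) under the least favorable noise law, and an arbitrarily small relative slack is allowed (Definition~\ref{def:dom}). Our results are as follows.

\begin{enumerate}
\item \emph{Larger binomial moments imply dominance} (Theorem~\ref{thm:main}). The main hypothesis is that a small fraction of the data yields a pilot fit with uniform error $\delta$, where $\delta^2\max_im_i=o(1/\log\Gamma)$. No Donsker condition is needed, the outer distribution may be unknown, and the target need not be continuous. In this range it is best to concentrate the inner budget on as few scenarios as possible and leave the others without inner samples (Corollary~\ref{cor:conc}).
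\item \emph{A good linear sieve makes high moments irrelevant}, if the outer distribution is known (Theorem~\ref{thm:sieve}).
\item \emph{These two theorems are sharp on H\"older balls} with a known uniform outer distribution. We determine the dominance relation completely among allocations with bounded inner sizes in fixed proportions (Theorem~\ref{thm:bounded}), and among equal allocations with $m=\lceil\Gamma^\mu\rceil$, $0\le\mu<1$ (Theorem~\ref{thm:power}).
\end{enumerate}
In the last setting, with smoothness $s$ and dimension $d$, an exponent $\mu>0$ compares with $m=1$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
$\mu<\frac{4s-d}{4s+d}$ & each allocation dominates the other\\
$\frac{4s-d}{4s+d}\le\mu<\frac{2s}{2s+d}$ & replication dominates $m=1$, but not conversely\\
$\mu\ge\frac{2s}{2s+d}$ & neither dominates the other\\
\hline
\end{tabular}
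\end{center}
The middle range contains positive exponents for every $s$ and $d$. So in this setting one inner sample per scenario is always strictly dominated. Inside the middle range, its loss is a power of $\Gamma$ already for the target $(\E f(X)^2)^{1/2}$.

\subsection{Related Literature}

Allocation rules have been derived for the standard estimator \cite{GJ,ZLW}, linear regression \cite{BDM15}, kernel smoothing \cite{HJL} and kernel ridge regression \cite{WWZ}. For the variance of a conditional expectation, Sun, Apley and Staum \cite{SAS} optimize the inner size of an unbiased estimator; see \cite{ZC} for recent work. Products of distinct inner samples give unbiased estimators of moments of $f(X)$ \cite{CZ}, and this is where our binomial coefficients come from. The choice between replication and exploration is also studied for Gaussian process surrogates \cite{BHGL}. Each of these works fixes an estimator or a criterion. Sequential and adaptive multilevel schemes \cite{BDM11,GH} choose inner sizes from the data and lie outside our comparison.

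Comparing experiments for all purposes at once goes back to Blackwell \cite{Bl}. A parametric relative of our result is the theorem of de la Garza \cite{dlG}, by which a design for polynomial regression can be concentrated on a few points without changing its information matrix. In nonparametric regression, asymptotic equivalence in Le Cam's sense compares designs through the white noise model, for Gaussian errors and $s>d/2$ \cite{BL,Re}. We restrict attention to squared error, and obtain one-sided comparisons at every smoothness level.

The tool closest to ours is the less noisy order of channels of K\"orner and Marton \cite{KM}. Its $\chi^2$ characterization is due to Makur and Polyanskiy \cite{MP}, who also review its stability under products. Lemma~\ref{lem:rate} is an infinitesimal and approximate version of this stability, proved by Lindeberg replacement. Whitening a Gaussian observation on an approximation space by adding noise is a device used in \cite{Re}. Our lower bounds use Ingster's random signs \cite{IS} and moment matching as in \cite{LNS}. We are not aware of an earlier result that orders nested allocations for all functionals.

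\subsection{Notation and Organization}

Limits are taken as $\Gamma\to\infty$, and dependence on $\Gamma$ is usually suppressed. A sequence is \emph{negligible} if it is $O(\Gamma^{-q})$ for every $q>0$. We write $\|h\|_\infty=\sup_x|h(x)|$, and $\|h\|$ is the $L_2$ norm under the outer distribution. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The positive constants $c$ and $C$ may change from line to line. The $j$th elementary symmetric polynomial is $e_j$.

Section~\ref{sec:problem} defines dominance. Section~\ref{sec:main} gives the comparison theorem, and Section~\ref{sec:sieve} refines it with a linear sieve. Section~\ref{sec:examples} treats entropy classes and H\"older classes, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

A \emph{model} $\mathcal M$ is a set of pairs $(P,f)$. Here $P$ is the law of $X$ on a measurable space $\Omega$, and $f$ is a bounded measurable function. All laws $P$ have densities with respect to one $\sigma$-finite measure. We write $\CalF$ for the set of functions that occur, and say that $P$ is \emph{known} if only one law occurs. A known $P$ is the natural idealization when outer scenarios are much cheaper than inner samples.

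A \emph{target} is any map $\theta:\mathcal M\to[0,1]$. After rescaling, this covers every bounded functional \eqref{eq:goal}, including VaR when $\CalF$ is uniformly bounded.

\begin{assumption}\label{as:noise}
Given the scenarios, the inner samples are independent. At scenario $x$ they have the form $f(x)+\varepsilon$, where $\varepsilon$ has a centered law $K(x,\cdot)$. The unknown kernel $K$ ranges over a class $\mathcal K$. For a fixed $\sigma>0$, this class consists either of all such kernels with variance at most $\sigma^2$, or of all those with $\E e^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for every $t$.
\end{assumption}

The second choice is the sub-Gaussian condition of \cite{LDWZ}. The risk of an estimator $T$ is
\[
\CalR(T;P,f)=\sup_{K\in\mathcal K}\E_{P,f,K}\big(T-\theta(P,f)\big)^2 .
\]

An \emph{allocation} is a finite sequence $A=(n_0,n_1,\dots)$ of nonnegative integers. It prescribes $\sum_ln_l$ independent scenarios from $P$, of which $n_l$ receive $l$ inner samples. We set
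\[
b_j(A)=\sum_ln_l\binom lj,\qquad cA=(\lfloor cn_0\rfloor,\lfloor cn_1\rfloor,\dots).
\]
We compare two sequences of allocations, $A$ and $A'$, indexed by $\Gamma$.

\begin{assumption}\label{as:alloc}
For large $\Gamma$, both allocations satisfy $1\le b_1=O(\Gamma)$, and each of their nonzero entries is at least $\log^2\Gamma$.
\end{assumption}

\begin{definition}\label{def:dom}
$A$ \emph{dominates} $A'$, written $A\succeq A'$, if for all $\epsilon,q>0$ there is $\Gamma_0$ with the following property. For every $\Gamma\ge\Gamma_0$, every target $\theta$ and every estimator $T'$ based on $A'$, some estimator $T$ based on $(1+\epsilon)A$ satisfies
\begin{equation}\label{eq:dom}
\CalR(T;P,f)\le(1+\epsilon)\,\CalR(T';P,f)+\Gamma^{-q}\qquad\text{for all }(P,f)\in\mathcal M .
\end{equation}
\end{definition}

The threshold $\Gamma_0$ depends on neither $\theta$ nor $T'$. Since \eqref{eq:dom} holds pointwise, it transfers minimax bounds over every submodel at once. If such a bound is a constant times a power of $\Gamma$ and a power of $\log\Gamma$, then the constant is also preserved to any desired accuracy.

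\section{Comparison by Binomial Moments}\label{sec:main}

The complexity of $\CalF$ enters only through the next assumption. In it, $m$ is the largest inner size used by $A$ or $A'$.

\begin{assumption}\label{as:pilot}
There is a sequence $\delta>0$ with $m\delta^2\log\Gamma\to0$ such that, for every fixed $c>0$, some estimator $\tilde f$ based on $cA$ takes countably many values and makes
\[
\sup_{(P,f)\in\mathcal M,\ K\in\mathcal K}\pr\big(\|\tilde f-f\|_\infty>\delta\big)
\]
negligible.
\end{assumption}

Up to a logarithm, this says that a fitted surface is more accurate than a single inner average. It is a uniform-norm counterpart of the restriction on $m$ in \cite[Theorem~2]{LDWZ}. We verify it in Section~\ref{sec:examples}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:noise}--\ref{as:pilot} hold. If
\begin{equation}\label{eq:moments}
b_j(A')\le(1+o(1))\,b_j(A)
\end{equation}
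uniformly in $j\ge0$, then $A\succeq A'$. If $P$ is known, \eqref{eq:moments} is needed only for $j\ge1$.
\end{theorem}

To see why these moments appear, subtract the pilot from the inner samples, divide by $\sigma$, and call the remaining mean $g(x)$. A scenario with $l$ inner samples provides $\binom lj$ products of $j$ distinct residuals. Each is unbiased for $g(x)^j$, and they are nearly uncorrelated because $g$ is small. When the residuals are signs, these products are all that the scenario contains. Hence $b_j$ acts as the sample size for learning $g^j$. The proof turns this observation into a comparison of Bayes risks under every prior.

For $j\ge1$, the ratio $\binom lj/l=\binom{l-1}{j-1}/j$ is nondecreasing in $l$. This gives the following consequence.

\begin{corollary}\label{cor:conc}
Let $A'$ use $N$ scenarios and $\Gamma$ inner samples, with at most $m$ per scenario. Let $A$ give $m$ inner samples to $\lceil\Gamma/m\rceil$ of $N$ scenarios and none to the rest. Under Assumptions~\ref{as:noise}--\ref{as:pilot}, $A\succeq A'$.
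\end{corollary}

The allocation $A'$ may have one inner sample per scenario, or it may be a non-adaptive multilevel design with top level $m$. The two allocations have the same outer cost and asymptotically the same inner cost. The scenarios without inner samples serve to learn $P$, and can be dropped if $P$ is known.

\begin{remark}\label{rem:gauss}
Corollary~\ref{cor:conc} does not depend on the noise law being unknown. If $\mathcal K$ consists only of $N(0,\sigma^2)$, then Theorem~\ref{thm:main} holds with the power sums $\sum_ln_ll^j$ in place of $b_j$, where $0^0=1$. The corollary then holds as stated. This is proved together with Theorem~\ref{thm:main}.
\end{remark}

\section{Asymptotic Analysis with a Linear Sieve}\label{sec:sieve}

For smooth $f$, samples at nearby scenarios can stand in for replicates, so high moments should cease to matter. To make this precise, let $P$ be known. Let $\Pi$ be the orthogonal projection onto the span of finitely many functions $\varphi_i$ that are orthonormal in $L_2(P)$. Choose $\Lambda\ge1$ and $r$ such that
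\[
\sup_x\sum_i\varphi_i(x)^2\le\Lambda,\qquad \sup_{f\in\CalF}\|f-\Pi f\|_\infty\le r .
\]
The sieve may depend on $\Gamma$.

\begin{theorem}\label{thm:sieve}
Suppose that $P$ is known and Assumptions~\ref{as:noise}--\ref{as:pilot} hold. Fix an integer $k\ge1$ and put $n_*=b_k(A)/m^k$. Assume that
\begin{equation}\label{eq:sieve}
r\le\delta,\qquad \Lambda\log\Gamma=o(n_*),\qquad n_*(mr^2)^{k+1}\to0 .
\end{equation}
If \eqref{eq:moments} holds for $1\le j\le k$, then $A\succeq A'$.
\end{theorem}

For $k=1$, only the inner budgets have to be compared. In particular, take $n$ scenarios with $m$ inner samples each. Under the theorem's hypotheses with $n_*=n$, they are no better for any target than $nm$ scenarios with one inner sample each. This is a regime in which the advice against replication is justified for all estimators.

\section{Examples}\label{sec:examples}

\subsection{LSE on a Finite Sieve}

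We first obtain a pilot from an entropy bound and an embedding inequality, the two kinds of hypothesis used in \cite{LDWZ}.

\begin{proposition}\label{prop:entropy}
Let $\mathcal K$ be the sub-Gaussian class, and let $A,A'$ be as in Corollary~\ref{cor:conc} and satisfy Assumption~\ref{as:alloc}. Suppose that, for constants $C_0$ and $\alpha\in(0,1]$,
\[
\|f-f'\|_\infty\le C_0\|f-f'\|^\alpha
\]
for all $f,f'\in\CalF$ and every $P$ in the model. Let $\CalF_\Gamma\subset\CalF$ be a $u$-net of $\CalF$ in the uniform norm with $\max\{\log|\CalF_\Gamma|,\log^2\Gamma\}\le\Gamma u^2$. If $mu^{2\alpha}\log\Gamma\to0$, then the LSE on $\CalF_\Gamma$ satisfies Assumption~\ref{as:pilot}.
\end{proposition}

If the uniform entropy of $\CalF$ is $O(u^{-p})$, we may take $u\asymp\Gamma^{-1/(2+p)}$. Corollary~\ref{cor:conc} then applies for $m=o(\Gamma^{2\alpha/(2+p)}/\log\Gamma)$. Every $p>0$ is allowed, including the non-Donsker range.

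\subsection{H\"older Classes}

Let $\Omega=[0,1]^d$ and $s,L>0$. Let $\CalF$ consist of the functions whose partial derivatives of order at most $\ell=\lceil s\rceil-1$ are bounded by $L$, with those of order $\ell$ being $(s-\ell)$-H\"older with constant $L$. Assumption~\ref{as:noise} is in force, with either noise class. Put
\[
\mu_1=\frac{4s-d}{4s+d},\qquad \mu_2=\frac{2s}{2s+d},\qquad\text{so that }\mu_1<\mu_2 .
\]

\begin{proposition}\label{prop:holder}
Suppose that the Lebesgue densities of all laws $P$ lie between two fixed positive constants. Suppose also that $ln_l\asymp\Gamma$ for some inner size $l$ of $A$, and that $m=O(\Gamma^\mu)$ for some $\mu<\mu_2$. Then Assumption~\ref{as:pilot} holds with $\delta=\Gamma^{-s/(2s+d)}\log^2\Gamma$.
\end{proposition}

The next two theorems identify the dominance relation exactly, including the boundary cases.

\begin{theorem}\label{thm:bounded}
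Let $P$ be known and uniform, and let $\CalF$ be the H\"older ball. Let $A$ and $A'$ have entries $\lceil t_l\Gamma\rceil$ and $\lceil t_l'\Gamma\rceil$, where $(t_l)$ and $(t_l')$ are fixed finite nonnegative sequences. Put $\beta_j=\sum_lt_l\binom lj$ and $\beta'_j=\sum_lt'_l\binom lj$, and assume $\beta_1,\beta_1'>0$. Then
\[
A\succeq A'\quad\Longleftrightarrow\quad \beta_j\ge\beta_j'\ \text{ for all }\ 1\le j\le\max\Big\{1,\Big\lfloor\frac d{2s}\Big\rfloor\Big\}.
\]
\end{theorem}

For example, at equal budgets, pairs of inner samples always dominate single samples, and the converse holds exactly when $s>d/4$. Next, spend half the budget on single samples and half on triples. This design has the same $\beta_1$ and $\beta_2$ as the design with pairs, so it dominates that design. The converse holds exactly when $s>d/6$.

\begin{theorem}\label{thm:power}
Let $P$ be known and uniform, and let $\CalF$ be the H\"older ball. For $0\le\mu<1$, let $A_\mu$ have $\lceil\Gamma^{1-\mu}\rceil$ scenarios with $\lceil\Gamma^\mu\rceil$ inner samples each.
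\begin{enumerate}
\item[(i)] For $\mu<\mu'$, we have $A_{\mu'}\succeq A_\mu$ if and only if $\mu'<\mu_2$.
\item[(ii)] For $\mu<\mu'$, we have $A_\mu\succeq A_{\mu'}$ if and only if $\mu'<\mu_1$.
\item[(iii)] The minimax MSE for $(\E f(X)^2)^{1/2}$ is at least $c\,\Gamma^{-(1+\mu_1)/2}$ under $A_0$. It is at most $C\,\Gamma^{-(1+\mu)/2}$ under $A_\mu$ when $0<\mu<\mu_2$.
\end{enumerate}
\end{theorem}

The ``only if'' statements in Theorems~\ref{thm:bounded} and~\ref{thm:power} use targets that depend on $\Gamma$, as Definition~\ref{def:dom} permits. Part (iii) shows a polynomial gap for a fixed target.

Part (i) favors placing inner samples at only slightly more than $\Gamma^{d/(2s+d)}$ scenarios. This is the number of inducing points chosen in \cite[Section~5.1]{LDWZ} for a simulation with $\Gamma$ scenarios. Up to an arbitrarily small power of $\Gamma$, the simulation itself can be confined to that many scenarios, whatever bounded functional is to be estimated.

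\section{Conclusion}\label{sec:conclusion}

As long as a pilot fit is sufficiently more accurate than an inner average, non-adaptive allocations can be compared through their binomial moments. In that range, concentrating the inner budget asymptotically costs nothing for any bounded target. On H\"older classes with a known uniform outer law, we have determined where concentration starts to help and where it starts to hurt.

Several questions remain. Our estimator $T$ exists by a minimax theorem. We do not claim that it is a plug-in LSE or that it can be computed efficiently. When $P$ is unknown, Theorem~\ref{thm:main} still applies, but we have not determined which moments are necessary. Sequential allocations and losses other than squared error are also not covered.

\appendix
\section{Proofs of the Main Theorems}

\subsection{Two Lemmas on Bayes Risks}

Let $S$ be a finite set of states, $\theta:S\to[0,1]$, and $\pi$ a prior on $S$. The Bayes risk of an experiment $\mathsf E$ with observation $Z$ is $B(\mathsf E,\pi)=\E\Var(\theta\mid Z)$. We write $\mathsf E\otimes\mathsf F$ for two experiments run independently given the state. If $\pi_{\mathsf F}$ is the posterior after $\mathsf F$, then
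\begin{equation}\label{eq:product}
B(\mathsf E\otimes\mathsf F,\pi)=\E B(\mathsf E,\pi_{\mathsf F}).
\end{equation}

Call an experiment \emph{divisible} if it is a finite product of factors of the following two kinds. In both, $\lambda\ge0$ does not depend on the state $\omega$.
\begin{itemize}
\item A Poisson$(\lambda)$ number of independent copies of an observation $Z$. Its \emph{rate} is $\lambda\Var\E[\theta\mid Z]$.
\item A Gaussian shift $\sqrt\lambda\,\phi_\omega+\xi$, where $\xi$ is a finite-dimensional standard normal vector. Its rate is $\lambda|\Cov(\theta,\phi)|^2$.
\end{itemize}
Let $Q(\mathsf E,\pi)$ be the sum of the rates of the factors.

\begin{lemma}\label{lem:rate}
Let $\mathsf E$ and $\mathsf E'$ be divisible and $\kappa\ge0$. If $Q(\mathsf E',\pi)\le Q(\mathsf E,\pi)+\kappa\Var_\pi\theta$ for every $\pi$, then $B(\mathsf E,\pi)\le e^\kappa B(\mathsf E',\pi)$ for every $\pi$.
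\end{lemma}

\begin{proof}
Let $\mathsf E_t$ be obtained by multiplying every $\lambda$ by $t$. We claim that, as $t\to0$,
\begin{equation}\label{eq:expand}
B(\mathsf E_t,\pi)=\Var_\pi\theta-tQ(\mathsf E,\pi)+O(t^{3/2})\quad\text{uniformly in }\pi .
\end{equation}
Merge the Gaussian factors into one observation $\sqrt t\,\phi_\omega+\xi$, and condition on the Poisson counts. Two or more Poisson observations occur with probability $O(t^2)$.

Exactly one occurs, from a given factor, with probability $\lambda t+O(t^2)$. The Gaussian part is within total variation $O(\sqrt t)$ of pure noise. So in this case the Bayes risk is $\Var\theta-\Var\E[\theta\mid Z]+O(\sqrt t)$.

If none occurs, the posterior mean is $\sum_\omega\pi_\omega\theta_\omega e^{z_\omega}/\sum_\omega\pi_\omega e^{z_\omega}$, where $z_\omega=\sqrt t\langle\phi_\omega,\xi\rangle+O(t)$. The first two derivatives of this function of $z$ are bounded uniformly in $\pi$ and $z$. The posterior mean therefore equals
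\[
\E\theta+\sqrt t\,\langle\Cov(\theta,\phi),\xi\rangle+O\big(t(1+|\xi|^2)\big),
\]
and its variance is $t|\Cov(\theta,\phi)|^2+O(t^{3/2})$. This proves \eqref{eq:expand}.

The hypothesis now gives $B(\mathsf E_t,\pi)\le(1+\kappa t)B(\mathsf E'_t,\pi)+O(t^{3/2})$, uniformly in $\pi$. By sufficiency, $\mathsf E$ has the same Bayes risk as $N$ independent copies of $\mathsf E_{1/N}$, and likewise for $\mathsf E'$. Replacing the copies one at a time and using \eqref{eq:product}, we obtain
\[
B(\mathsf E,\pi)\le(1+\kappa/N)^N\big(B(\mathsf E',\pi)+O(N^{-1/2})\big).
\]
Let $N\to\infty$.
\end{proof}

The second lemma evaluates the contribution of one scenario.

\begin{lemma}\label{lem:one}
Let $g:S\to[-a,a]$ and $c_j=\Cov(\theta,g^j)$. Let $l,J\ge1$ be integers with $\rho=a\sqrt{lJ}\le1/4$. Given the state, let $U=(U_1,\dots,U_l)$ have independent entries with mean $g$ and variance at most one. Put $G=\Var\E[\theta\mid U]$.
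\begin{enumerate}
\item[(a)] $G\ge e^{-2\rho}\sum_{j=1}^J\binom ljc_j^2$.
\item[(b)] If $U_i\in\{-1,1\}$, then $G\le e^{2\rho}\sum_{j=1}^J\binom ljc_j^2+3e^{-J}\Var\theta$.
\item[(c)] If $l=1$ and $U\sim N(g,1)$, both bounds hold with $1/j!$ in place of $\binom lj$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a multilinear polynomial $F(z)=\sum_IF_I\prod_{i\in I}z_i$ of degree at most $J$, put $|F|^2=\sum_IF_I^2$. With $\partial=\sum_i\partial/\partial z_i$,
\[
|\partial F|^2=\sum_I\Big(\sum_{i\notin I}F_{I\cup\{i\}}\Big)^2\le l\sum_I\sum_{i\notin I}F_{I\cup\{i\}}^2\le lJ|F|^2 .
\]
Taylor's formula gives $F(U)=(e^{g\partial}F)(U-g\mathbf 1)$. Given the state, the multilinear monomials in $U-g\mathbf 1$ are orthogonal and have second moments at most one. Hence
\begin{equation}\label{eq:second}
\E[F(U)^2\mid\omega]\le|e^{g\partial}F|^2\le e^{2a\sqrt{lJ}}\,|F|^2 .
\end{equation}
Take $F=\sum_{j=1}^Jc_je_j$. Since $\E[e_j(U)\mid\omega]=\binom ljg^j$, we have $\Cov(\theta,F(U))=\sum_{j=1}^J\binom ljc_j^2=|F|^2$. Cauchy--Schwarz gives $|F|^4\le G\,\E F(U)^2$, and (a) follows from \eqref{eq:second}.

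(b) Let $\E_0$ refer to independent uniform signs. The likelihood ratio is
\[
\mathcal L_\omega=\prod_i(1+gU_i)=\sum_{j\ge0}g^je_j(U).
\]
Put $\bar{\mathcal L}=\sum_\omega\pi_\omega\mathcal L_\omega$ and $\mathcal D=\sum_\omega\pi_\omega(\theta_\omega-\E\theta)\mathcal L_\omega$. Then
\[
G=\E_0[\mathcal D^2/\bar{\mathcal L}],\qquad \E_0\mathcal D^2=\sum_{j\ge1}\binom ljc_j^2 .
\]
Let $\mathcal A$ be the event $|\sum_iU_i|\le la+\sqrt{2lJ}$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, on $\mathcal A$ we have $\bar{\mathcal L}\ge\exp(-2la^2-\sqrt2\rho)\ge e^{-2\rho}$. So $\mathcal A$ contributes at most $e^{2\rho}\E_0\mathcal D^2$ to $G$. In this expression the terms with $j>J$ total at most $e^{-J}\Var\theta$, because $\binom ljc_j^2\le(la^2)^j\Var\theta\le16^{-j}\Var\theta$.

On the complement of $\mathcal A$, use $\mathcal D^2/\bar{\mathcal L}\le\sum_\omega\pi_\omega(\theta_\omega-\E\theta)^2\mathcal L_\omega$. By Hoeffding's inequality the complement has probability at most $2e^{-J}$ in every state. It therefore contributes at most $2e^{-J}\Var\theta$.

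(c) Replace $e_j$ by $\mathrm{He}_j/j!$, where $\mathrm{He}_j$ is the monic Hermite polynomial, and let $|\cdot|$ be the norm of $L_2(N(0,1))$. These polynomials are orthogonal, with squared norms $1/j!$, and have means $g^j/j!$ under $N(g,1)$. Differentiation has norm $\sqrt J$ on polynomials of degree at most $J$. The likelihood ratio is $e^{gU-g^2/2}=\sum_jg^j\mathrm{He}_j(U)/j!$. Both arguments now apply unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a center $f_0\in\CalF$. A \emph{local state} is a triple $(P,f,K)$ with $(P,f)\in\mathcal M$, $K\in\mathcal K$ and $\|f-f_0\|_\infty\le2\delta$. Put
\[
g=(f-f_0)/\sigma,\qquad a=2\delta/\sigma,\qquad J=\lceil2\log\Gamma\rceil .
\]
Then $\|g\|_\infty\le a$ and $a\sqrt{mJ}\to0$.

We define two divisible experiments, $\mathsf P(cA)$ and $\mathsf P^\circ(cA)$. In both, the numbers of scenarios with $l$ inner samples are independent Poisson$(cn_l)$ variables, and the scenarios are observed. In $\mathsf P(cA)$, an inner sample $Y$ at $x$ is recorded as $(Y-f_0(x))/\sigma$ plus an independent $N(0,1/\Gamma)$ jitter. In $\mathsf P^\circ(cA)$, it is replaced by a sign with mean $g(x)$.

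Write $\mathsf E\dom\mathsf E'$ if
\[
B(\mathsf E,\pi)\le(1+o(1))B(\mathsf E',\pi)+\text{a negligible term},
\]
uniformly over centers, finite sets of local states, targets and priors. This relation is transitive. By \eqref{eq:product}, it is preserved when both sides are multiplied by the same experiment.

\begin{lemma}\label{lem:reduce}
Under Assumptions~\ref{as:noise}--\ref{as:pilot}, suppose that for every fixed $\gamma\in(0,1)$,
\begin{equation}\label{eq:local}
\mathsf P((1+3\gamma)A)\dom\mathsf P^\circ((1+\gamma)A').
\end{equation}
Then $A\succeq A'$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon<1$ and that $T'$ takes values in $[0,1]$. Put $\gamma=\epsilon/5$. The data from $(1+\epsilon)A$ contain independent data sets from $\gamma A$ and from $(1+4\gamma)A$. Let $\mathsf D$ be the second set, centered, scaled and jittered as above.

By Assumption~\ref{as:alloc} and Poisson tail bounds, two events hold except with probability $O(\Gamma e^{-c\log^2\Gamma})$. All counts in $\mathsf P((1+3\gamma)A)$ are at most those in $\mathsf D$, and all counts in $\mathsf P^\circ((1+\gamma)A')$ are at least those in $A'$.

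On the second event we may apply $T'$ to the responses $f_0(x)+\sigma U$ built from the signs $U$. These responses have mean $f(x)$ and lie in an interval of length $2\sigma$. By Hoeffding's lemma their noise kernel belongs to $\mathcal K$. Thus \eqref{eq:local} gives
\begin{equation}\label{eq:bayes}
B(\mathsf D,\pi)\le\sum_\omega\pi_\omega\big[(1+\epsilon)\CalR(T';P_\omega,f_\omega)+\tfrac12\Gamma^{-q}\big]
\end{equation}
for every finitely supported prior on local states. This holds for $\Gamma\ge\Gamma_0$, with $\Gamma_0$ independent of $f_0,\pi,\theta$ and $T'$.

We use Fan's minimax theorem \cite{Fan}: if $\Phi(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex Hausdorff set, and concave in $y$ on a convex set, then $\min_x\sup_y\Phi=\sup_y\min_x\Phi$. Because of the jitter, the laws of $\mathsf D$ are dominated by a single probability measure. The $[0,1]$-valued estimators form a weakly compact convex subset of its $L_2$ space. On this set each risk is convex and norm continuous, by dominated convergence, and hence weakly lower semicontinuous.

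Apply the theorem to the average risk minus the right side of \eqref{eq:bayes}. It yields one estimator $T_{f_0}$ whose MSE is at most $(1+\epsilon)\CalR(T';P,f)+\frac12\Gamma^{-q}$ in every local state. Averaging over the jitter removes the randomization and does not increase the MSE.

Finally, compute $\tilde f$ from the first data set. For each of its countably many values $h$, choose $f_0(h)\in\CalF$ with $\|f_0(h)-h\|_\infty\le\delta$ if possible, and arbitrarily otherwise. Let $T=T_{f_0(\tilde f)}$. When $\|\tilde f-f\|_\infty\le\delta$, the true state is local for this center. The opposite event has probability at most $\frac12\Gamma^{-q}$ for large $\Gamma$. Conditioning on the first data set proves \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:gauss}]
Draw the state from $\pi$, and then one scenario $X$. Define
\[
I_0=\Var\E[\theta\mid X],\qquad I_j=\E\big[\Cov(\theta,g(X)^j\mid X)^2\big]\quad(j\ge1).
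\]
If $U$ denotes the inner observations at $X$, then
\[
\Var\E[\theta\mid X,U]=I_0+\E\Var\big(\E[\theta\mid X,U]\bigm|X\big).
\]
Apply Lemma~\ref{lem:one} under the posterior given $X$. For the jittered observations, first divide by $\sqrt{1+1/\Gamma}$. This loses at most a factor $(1+1/\Gamma)^J=1+o(1)$. Summing over inner sizes, we find for fixed $c>0$ that
\begin{align}
Q(\mathsf P(cA),\pi)&\ge(c-o(1))\sum_{j=0}^Jb_j(A)I_j,\label{eq:low}\\
Q(\mathsf P^\circ(cA'),\pi)&\le(c+o(1))\sum_{j=0}^Jb_j(A')I_j+O(1/\Gamma)\Var\theta.\label{eq:up}
\end{align}
The last term uses $e^{-J}\le\Gamma^{-2}$ and the fact that $O(\Gamma)$ scenarios receive inner samples. All error terms are uniform in the center, states, target and prior.

Together with \eqref{eq:moments} and Lemma~\ref{lem:rate}, these bounds give \eqref{eq:local}. If $P$ is known, then $I_0=0$, so $b_0$ plays no role. Lemma~\ref{lem:reduce} finishes the proof.

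For Remark~\ref{rem:gauss}, use the unjittered Gaussian observations in both experiments. The proof of Lemma~\ref{lem:reduce} still applies, since these laws are dominated and their noise is admissible. At a scenario with $l\ge1$ samples, $\sqrt l\,\bar U\sim N(\sqrt l\,g(x),1)$ is sufficient. Lemma~\ref{lem:one}(c) gives \eqref{eq:low} and \eqref{eq:up} with $\sum_ln_ll^j/j!$ in place of $b_j$. The corollary follows because $l^j/l$ is nondecreasing in $l$ for $j\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sieve}}

Keep the preceding notation, and omit $\pi$ from $Q$. Put
\[
u=\sqrt m\,g,\qquad v=\Pi u,\qquad w=u-v .
\]
Since $f,f_0\in\CalF$, we have $\|w\|_\infty\le2\sqrt m\,r/\sigma$. Thus $\|u\|_\infty$ and $\|w\|_\infty$ are uniformly $o(J^{-1/2})$, which justifies each use of Lemma~\ref{lem:one} below. For a state-dependent function $h$, write $I_j(h)=\int\Cov(\theta,h(x)^j)^2\,dP(x)$. Then $I_j(u)=m^jI_j$.

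Let $\mathsf G(t)$ be the Gaussian shift with mean $\sqrt t\,(\langle u,\varphi_i\rangle)_i$. By Bessel's inequality, $Q(\mathsf G(t))\le tmI_1$.

\begin{lemma}\label{lem:inject}
Let $x_1,x_2,\dots$ be a Poisson number of scenarios with mean $\lambda\asymp n_*$, and let $z>0$. Outside a negligible event that depends only on the scenarios, one can generate from $\mathsf G(6\lambda/z)$ independent $N(v(x_i),z)$ variables at all the scenarios, without knowing the state.
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \cite[Theorem~1.1]{Tr}. Consider $N$ independent positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $\Lambda$. Their sum has norm above $2N$ with probability at most $D(e/4)^{N/\Lambda}$.

Here the dimension $D$ of the sieve is at most $\Lambda$. Except with negligible probability there are at most $N=\lceil2\lambda\rceil$ scenarios. By \eqref{eq:sieve}, the matrix $\Phi=(\varphi_j(x_i))_{i,j}$ therefore has squared operator norm at most $6\lambda$ outside a negligible event.

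Multiply the observation of $\mathsf G(t)$ by $t^{-1/2}\Phi$, where $t=6\lambda/z$. The result is Gaussian with mean $(v(x_i))_i$ and covariance $\Phi\Phi^\top/t$. Add an independent centered Gaussian vector with covariance $zI-\Phi\Phi^\top/t$, which is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
We show that a small fraction of $A$ is as good as an experiment whose moments above order $k$ are very large. Fix $\gamma\in(0,1)$, and let $\eta\in(0,1)$ and $M\ge1$ be constants to be chosen. Put $\lambda=\eta n_*$ and $\lambda_1=2\cdot4^k\lambda$, and note that $n_*=O(\Gamma)$. Define three experiments.
\begin{itemize}
\item $\mathsf N(h)$ has Poisson$(\lambda M^{-k})$ scenarios, each with one $N(h(x),1)$ observation.
\item $\mathsf T$ has Poisson$(\lambda_1)$ scenarios, each with $k$ independent signs of mean $u(x)$.
\item $\mathsf E$ is obtained from $\mathsf T$ by subtracting an independent $N(v(x),1)$ variable from each sign and dividing by $\sqrt2$.
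\end{itemize}

\emph{Step 1: removing and restoring the sieve component.} Using Lemma~\ref{lem:inject} $k$ times gives $\mathsf T\otimes\mathsf G(6k\lambda_1)\dom\mathsf E$. The observations of $\mathsf E$ have mean $w(x)/\sqrt2$ and variance at most one. By Lemma~\ref{lem:one}(a) and (c),
\begin{align*}
Q(\mathsf E)&\ge(2-o(1))\,2^k\lambda\sum_{j=1}^kI_j(w),\\
Q(\mathsf N(\sqrt{2M}\,w))&\le(1+o(1))\,2^k\lambda\sum_{j=1}^kI_j(w)+O\big(n_*(mr^2)^{k+1}+\Gamma^{-1}\big)\Var\theta .
\end{align*}
In the second line, the terms with $j>k$ were bounded using $I_j(w)\le(4mr^2/\sigma^2)^j\Var\theta$. By \eqref{eq:sieve} and Lemma~\ref{lem:rate}, $\mathsf E\dom\mathsf N(\sqrt{2M}\,w)$.

Divide each observation of $\mathsf N(\sqrt{2M}\,w)$ by $\sqrt2$, and add $\sqrt M$ times an independent $N(v(x),1/(2M))$ variable. The result is $\mathsf N(\sqrt M\,u)$. By Lemma~\ref{lem:inject}, the added variables can be generated from $\mathsf G(12\lambda M^{1-k})$, and hence from $\mathsf G(12\lambda)$. Altogether,
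\begin{equation}\label{eq:H}
\mathsf H:=\mathsf T\otimes\mathsf G(6k\lambda_1+12\lambda)\dom\mathsf N(\sqrt M\,u).
\end{equation}

\emph{Step 2: the cost of $\mathsf H$.} For $l\le m$ we have
\begin{equation}\label{eq:ratio}
\binom l{j+1}\le\frac m{j+1}\binom lj .
\end{equation}
Hence $n_*m^j\le b_j(A)$ for $1\le j\le k$. By Lemma~\ref{lem:one}(b), for a constant $C_k\ge1$ that depends only on $k$,
\[
Q(\mathsf H)\le C_k\lambda\sum_{j=1}^km^jI_j+o(1)\Var\theta\le C_k\eta\sum_{j=1}^kb_j(A)I_j+o(1)\Var\theta .
\]
Choose $\eta=\gamma/(2C_k)$. Then \eqref{eq:low} and Lemma~\ref{lem:rate} give $\mathsf P(\gamma A)\dom\mathsf H$.

\emph{Step 3: the high moments of $A'$.} For large $\Gamma$ and all $j>k$, \eqref{eq:ratio} and \eqref{eq:moments} give $b_j(A')\le2\,k!\,n_*m^j/j!$. Choose $M=6\,k!/\eta$. By Lemma~\ref{lem:one}(c),
\[
Q(\mathsf N(\sqrt M\,u))\ge(1-o(1))\,\eta Mn_*\sum_{j=k+1}^J\frac{m^j}{j!}I_j\ge(3-o(1))\sum_{j=k+1}^Jb_j(A')I_j .
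\]
This covers the terms $j>k$ of \eqref{eq:up} with $c=1+\gamma$. The terms $1\le j\le k$ are covered by \eqref{eq:low} with $c=1+2\gamma$, and $I_0=0$. Step 2, \eqref{eq:H} and Lemma~\ref{lem:rate} therefore give
\[
\mathsf P((1+3\gamma)A)\dom\mathsf P((1+2\gamma)A)\otimes\mathsf N(\sqrt M\,u)\dom\mathsf P^\circ((1+\gamma)A').
\]
Apply Lemma~\ref{lem:reduce}.
\end{proof}

\section{Proofs for the Examples}

\subsection{Proofs of Propositions~\ref{prop:entropy} and~\ref{prop:holder}}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
The pilot has $n\asymp\Gamma/m$ scenarios with inner averages $\bar y_i$, whose noise is $\sigma^2/m$-sub-Gaussian. Choose $f^*\in\CalF_\Gamma$ with $\|f^*-f\|_\infty\le u$. For $h\in\CalF_\Gamma$, put
\[
\Delta=h-f,\qquad W_i=(\bar y_i-h(x_i))^2-(\bar y_i-f^*(x_i))^2,\qquad t=m/(8\sigma^2).
\]
The sub-Gaussian bound and $(h-f^*)^2\le2\Delta^2+2u^2$ give
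\[
\E[e^{-tW_i}\mid x_i]\le\exp\big(\tfrac32tu^2-\tfrac12t\Delta(x_i)^2\big).
\]
Since $1-e^{-z}\ge z/(1+z)$ for $z\ge0$, it follows that
\[
\pr\Big(\sum_iW_i\le0\Big)\le\exp\Big(\tfrac32ntu^2-\frac{nt\|\Delta\|^2/2}{1+tC_0^2\|\Delta\|^{2\alpha}/2}\Big).
\]
The fraction is nondecreasing in $\|\Delta\|$. At $\|\Delta\|=C_1u$, with $C_1$ fixed, its denominator tends to one. As $nt\asymp\Gamma$, a large $C_1$ makes the probability at most $e^{-2\Gamma u^2}$ whenever $\|\Delta\|\ge C_1u$.

By a union bound, the LSE has uniform error at most $C_0(C_1u)^\alpha$, except with probability $e^{-\Gamma u^2}$. Take any $\delta$ with $\delta/u^\alpha\to\infty$ and $m\delta^2\log\Gamma\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Partition $\Omega$ into cubes of side $h\asymp\Gamma^{-1/(2s+d)}$. Split the pilot scenarios with inner size $l$ into $R=\lceil\log^2\Gamma\rceil$ equal batches. Each batch has of order $N=n_lh^d/R$ expected scenarios in each cube, and $N\to\infty$ because $\mu<\mu_2$.

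In each batch and cube, fit a polynomial of degree at most $\ell$ to the inner averages by least squares. Use a fixed basis after rescaling the cube. The mean of the Gram matrix has eigenvalues of order $N$, and its entries have variance $O(N)$. So its eigenvalues are of order $N$ with probability $1-o(1)$.

On this event the empirical and uniform norms of polynomials are equivalent. Taylor's theorem then bounds the conditional bias of the fit by $Ch^s$, and the coefficients have conditional variance $O(1/(lN))$. By Chebyshev's inequality, with probability at least $3/4$ the uniform error on the cube is at most $C(h^s+(lN)^{-1/2})=O(h^s\log\Gamma)$.

Round the coefficients to a fine grid and take the pointwise median over batches. By Hoeffding's inequality, the same error bound holds on all cubes except with probability $h^{-d}e^{-R/8}$. Finally, $m\delta^2\log\Gamma=O(\Gamma^{\mu-\mu_2}\log^5\Gamma)\to0$.
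\end{proof}

\subsection{Sufficiency in Theorems~\ref{thm:bounded} and~\ref{thm:power}}

In each case Assumption~\ref{as:alloc} is immediate, and Proposition~\ref{prop:holder} gives Assumption~\ref{as:pilot}. In Theorem~\ref{thm:sieve} we use piecewise polynomials of degree at most $\ell$ on a regular partition into of order $n_*/\log^2\Gamma$ cubes. Then
\[
\Lambda=O(n_*/\log^2\Gamma),\qquad r=O\big((n_*/\log^2\Gamma)^{-s/d}\big).
\]
The first two conditions in \eqref{eq:sieve} hold whenever $n_*\asymp\Gamma^{1-\mu}$ with $\mu<\mu_2$.

For Theorem~\ref{thm:bounded}, let $k=\max\{1,\lfloor d/(2s)\rfloor\}$. If $\beta_k=0$, then $b_j(A')=0$ for all $j\ge k$, and Theorem~\ref{thm:main} applies. Otherwise $n_*\asymp\Gamma$. The last condition in \eqref{eq:sieve} then holds because $2s(k+1)>d$, and Theorem~\ref{thm:sieve} applies.

In Theorem~\ref{thm:power}, all inner budgets are $(1+o(1))\Gamma$. If $\mu'<\mu_2$, Theorem~\ref{thm:main} and the monotonicity of $\binom lj/l$ give $A_{\mu'}\succeq A_\mu$. For part (ii), apply Theorem~\ref{thm:sieve} with $k=1$ and $n_*\asymp\Gamma^{1-\mu'}$. Up to logarithms, $n_*(mr^2)^2$ is at most of order $\Gamma^{1+\mu'-4s(1-\mu')/d}$. The exponent is negative when $\mu'<\mu_1$. \qed

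\subsection{Necessity in Theorem~\ref{thm:bounded}}

Fix a nonzero smooth function $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^d$. For small $a$, we can partition $\Omega$ into $D\asymp a^{-d/s}$ equal cubes, with rescaled copies $\psi_i$ of $\psi$, so that
\[
f_\xi=\sigma a\sum_{i=1}^D\xi_i\psi_i\in\CalF\qquad\text{for all }\xi\in[-1,1]^D .
\]
Put $\Psi=\sum_i\psi_i$. From now on, $U_i$ is the vector of inner samples at $x_i$ divided by $\sigma$. In lower bounds we use the admissible noise for which its entries are signs.

We first record a consequence of dominance. Take two priors with disjoint finite supports in $\CalF$, weight them equally, and let the target $\theta\in\{0,1\}$ be the label. Let $p_0,p_1$ be the mixture densities of the data from $(1+\epsilon)A$, and put $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$. Every estimator based on these data has average risk at least
\begin{equation}\label{eq:hell}
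\frac12\int\frac{p_0p_1}{p_0+p_1}=\frac14-\frac18\int\frac{(p_0-p_1)^2}{p_0+p_1}\ge\frac{1-H^2}4 .
\end{equation}

Now let $Z$ be a statistic under $A'$ whose mean $z(f)$ does not depend on the noise, and whose variance is at most $V_1$ for every $K$ and every $f$ in the supports. Suppose that $z(f)$ has variance at most $V_2$ under each prior, and that its two prior means differ by $\Delta$. An affine function of $Z$ then has average risk at most
\[
\min_t\big\{(1-t\Delta)^2/4+t^2(V_1+V_2)\big\}=\frac1{4+\Delta^2/(V_1+V_2)} .
\]
Thus $A\succeq A'$ implies, for every fixed $\epsilon\in(0,1]$,
\begin{equation}\label{eq:necessary}
1-H^2\le\frac{1+\epsilon}{1+\Delta^2/(4V_1+4V_2)}+o(1).
\end{equation}

Let $2\le j\le d/(2s)$, and assume $\beta_j'>0$, as otherwise there is nothing to prove. Let $\nu_0$ and $\nu_1$ be the laws of $N/j$, where $N$ is Binomial$(j,1/2)$ conditioned to be even and odd, respectively. Their supports are disjoint, and their difference is a multiple of a $j$th finite difference. So their moments below order $j$ agree, and their $j$th moments differ by some $\zeta\ne0$.

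Under the two priors, let the $\xi_i$ be independent with law $\nu_0$ and $\nu_1$, respectively. For fixed $\tau\in(0,1)$, choose $a^{2j}=\tau/\Gamma$. Then $D\ge c\Gamma/\tau$, because $2j\le d/s$. Put $c_\psi=\int\psi^{2j}$ and $c_*=\zeta^2c_\psi/4$.

Under $A'$, take $Z=\sum_i\Psi(x_i)^je_j(U_i)$. Then $z(f_\xi)=b_j(A')a^jc_\psi D^{-1}\sum_i\xi_i^j$. By \eqref{eq:second} we may take $V_1=(1+o(1))b_j(A')c_\psi$, and $V_2=O(\Gamma^2a^{2j}/D)=O(1)$. Hence
\[
\Delta^2/(4V_1+4V_2)\to c_*\beta_j'\tau .
\]

To bound $H^2$, condition on the $n=O(\Gamma)$ scenarios. The data in different cubes are then independent under each mixture, so $H^2$ is at most the expected sum of the squared Hellinger distances of the cubes. Consider a cube containing $N$ signs, at points where $\Psi$ takes the values $y_1,\dots,y_N$. Both mixture likelihood ratios, relative to uniform signs, are at least $(1-a)^N$. Expanding them in monomials bounds the squared Hellinger distance by
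\begin{equation}\label{eq:cube}
\frac1{4(1-a)^N}\Big(\zeta^2a^{2j}e_j(y_1^2,\dots,y_N^2)+\sum_{i>j}\binom Nia^{2i}\Big).
\end{equation}
The cubes with exactly one scenario thus contribute at most $(1+\epsilon)c_*\beta_j\tau+o(1)$ in expectation.

For a cube with $R\ge2$ scenarios, \eqref{eq:cube} is at most $4^{mR}a^{2j}$. A given cube has $R$ scenarios with probability at most $(n/D)^R/R!$, and $n/D=O(\tau)$. These cubes contribute at most
\[
Da^{2j}\sum_{R\ge2}\frac{(4^mn/D)^R}{R!}\le C\tau^2,
\]
where $C$ does not depend on $\tau$ or $\epsilon$. Letting $\Gamma\to\infty$ and then $\epsilon\to0$ in \eqref{eq:necessary} gives
\[
1-c_*\beta_j\tau-C\tau^2\le(1+c_*\beta_j'\tau)^{-1}.
\]
Letting $\tau\to0$ proves $\beta_j\ge\beta_j'$.

For $j=1$, use the constant functions $0$ and $\sigma a$, with $a^2=\tau/\Gamma$. The same calculation applies with $\Psi=1$, $\zeta=c_\psi=1$ and $V_2=0$. The scenarios are now independent under each hypothesis, so \eqref{eq:cube} is applied to each scenario separately and no collision term arises. \qed

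\subsection{Completion of the Proof of Theorem~\ref{thm:power}}

Write $(n,m)$ and $(n',m')$ for the sizes of $A_\mu$ and $A_{\mu'}$.

\emph{Necessity in (i).} Let $\mu'\ge\mu_2$, and fix a large $t$. Place one bump $\psi_1$ on a cube of volume $t/n'$, and take $a=c(t/n')^{s/d}$. Let the target distinguish $f=0$ from $f=\sigma a\psi_1$. Under $2A_{\mu'}$, the cube contains no scenario with probability $e^{-2t}+o(1)$. So every estimator has average risk at least $e^{-2t}/4-o(1)$.

Under $A_\mu$, the variable $\psi_1(x_i)\bar U_i$ has mean zero under the first hypothesis and mean of order $at/n'$ under the second. Its variance is at most $(a^2+1/m)t/n'$. For the average of the $n$ variables, the ratio of the squared mean difference to the variance is therefore at least
\[
c\min\{nt/n',\ \Gamma a^2t/n'\}\ge c\,t^{1+2s/d}
\]
for large $\Gamma$. Here we used $n/n'\to\infty$ and $n'=O(\Gamma^{d/(2s+d)})$.

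Split the scenarios into $\lfloor c_1t^{1+2s/d}\rfloor$ batches, with $c_1$ small. By Chebyshev's inequality, each batch gives a test with error probability at most $1/4$. Their majority vote has risk at most $\exp(-ct^{1+2s/d})$. For large $t$, this contradicts \eqref{eq:dom} with $\epsilon=1$.

\emph{Necessity in (ii).} Compare $f=0$ with $f_\xi$, where the $\xi_i$ are independent uniform signs. Suppose $ma^2\le1$, and consider $\bar n\le2n$ scenarios with $m$ signs each. For $m|z|\le1$ we have $(1+z)^m\le1+mz+m(m-1)z^2$. So, with $\xi'$ an independent copy of $\xi$, the $\chi^2$ divergence of the mixture from the null satisfies
\begin{align}
1+\chi^2&=\E\Big(\int(1+f_\xi f_{\xi'}/\sigma^2)^m\,dP\Big)^{\bar n}\notag\\
&\le e^{\bar nm(m-1)a^4}\,\E\exp\Big(\frac{\bar nma^2\int\psi^2}{D}\sum_i\xi_i\xi_i'\Big)
\le\exp\big(C\Gamma(m-1)a^4+C\Gamma^2a^{4+d/s}\big).\label{eq:chi}
\end{align}
Let $\mu'\ge\mu_1$ and $a^4=\tau/(\Gamma m')$, with $\tau\in(0,1)$ fixed. Then $m'a^2\to0$ and $\Gamma ma^4\to0$. Moreover $\Gamma^2a^{4+d/s}\le\tau^{1+d/(4s)}$, because $\mu'\ge\mu_1$. Hence
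\[
H^2\le\chi^2\le C\tau^{1+d/(4s)}+o(1).
\]

Under $A_{\mu'}$, take $Z=\sum_ie_2(U_i)$, and write $b_2=b_2(A_{\mu'})=(1+o(1))\Gamma m'/2$. Then $\Delta=b_2a^2\int\psi^2$ and $V_2=0$, and \eqref{eq:second} allows $V_1=(1+o(1))b_2$. If $A_\mu\succeq A_{\mu'}$, then \eqref{eq:necessary} gives, as $\Gamma\to\infty$ and $\epsilon\to0$,
\[
1-C\tau^{1+d/(4s)}\le(1+c\tau)^{-1}.
\]
This is false for small $\tau$.

\emph{Part (iii).} For $m=1$, take $a=c\,\Gamma^{-2s/(4s+d)}$ with $c$ small. Then \eqref{eq:chi} gives $H^2\le1/2$. The norm $\|f_\xi\|$ is a fixed multiple of $a$. By \eqref{eq:hell}, the minimax MSE is at least a constant times $a^2\asymp\Gamma^{-(1+\mu_1)/2}$.

For $0<\mu<\mu_2$, use half the scenarios to compute the pilot $\tilde f$ of Proposition~\ref{prop:holder}, and condition on $\|\tilde f-f\|_\infty\le\delta$. On the other half, let $W_i$ be the vector of residuals $y_{ij}-\tilde f(x_i)$. Estimate $\vartheta=\|f\|^2$ by
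\[
\hat\vartheta=\|\tilde f\|^2+\text{the average over $i$ of }\Big\{2\tilde f(x_i)\bar W_i+\tbinom m2^{-1}e_2(W_i)\Big\}.
\]
This estimator is unbiased. By \eqref{eq:second} and $m\delta^2\to0$, its variance $V$ is at most $C(\vartheta/\Gamma+1/(\Gamma m))$. Clip $\hat\vartheta$ to $[0,L^2]$ and take the square root. The resulting MSE is at most $\min\{V/\vartheta,\sqrt V\}$.

Use the first bound if $\vartheta\ge(\Gamma m)^{-1/2}$ and the second otherwise. In both cases the MSE is $O((\Gamma m)^{-1/2})=O(\Gamma^{-(1+\mu)/2})$. Failure of the pilot adds a negligible term. \qed

\end{document}
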